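# Orbital Stabilization for Almost Every Analytic Underactuated Mechanical System: All Frictionless Oscillations and All but Countably Many Non-Retracing Periodic Motions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orbital stabilization by transverse linearization presupposes that a linear periodic system is stabilizable. This is usually checked numerically, one motion at a time. We prove two statements about the whole family of smooth periodic motions of an analytic Euler–Lagrange system with any number of degrees of freedom and at least one input. They hold for almost every inertia matrix and potential. With two or more degrees of underactuation, they hold for every inertia matrix satisfying an explicit nondegeneracy condition and almost every potential. First, all but countably many of the periodic motions that do not retrace an arc backwards have a controllable transverse linearization, so that the projected periodic Riccati equation is solvable. The restriction on retracing is unnecessary if friction acts in a passive direction. Second, without such friction, every time-reversible oscillation is asymptotically orbitally stabilizable by smooth static feedback, whether or not its transverse linearization is stabilizable. An example shows that the exceptions in the first statement cannot be removed.

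**Keywords:** Underactuated mechanical systems, orbital stabilization, transverse linearization, singular trajectories, generic properties.

## I. Introduction

We ask which periodic motions can be orbitally stabilized for the system

$$E(q):=M(q)\ddot q+C(q,\dot q)\dot q+F(q)\dot q+\nabla V(q)=Bu. \tag{1}$$

Here $q$ ranges over a product $\mathcal Q$ of $n$ lines and circles, $M$ is the inertia matrix, $C$ contains its Coriolis and centrifugal terms, $F$ describes friction, and $V$ is the potential. These functions are real-analytic. The matrix $B\in\mathbb R^{n\times m}$ is constant and has rank $m\ge1$. The degree of underactuation is $k=n-m\ge1$.

Exponential orbital stabilizability is equivalent to stabilizability of the transverse linearization [3], [6]. Sætre, Shiriaev, Pchelkin and Chemori [1] computed this linearization in excessive coordinates, for any degree of underactuation. They obtained a stabilizing controller from a solution of a projected Riccati equation, and left the existence of such a solution open; see also [2]. The designs in [4]–[6] likewise assume controllability or stabilizability along the chosen motion. The underlying question is how often a motion planner can return a motion for which this assumption fails, and whether feedback can still succeed when it does.

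Local controllability around a given closed orbit is studied in [7], and stabilization of nondegenerate reversible oscillations in [8]. The recent paper [9] treats a nonholonomic example whose transverse linearization is not stabilizable. Closest to the present work are the theorems of Bonnard and Kupka [10] and Chitour, Jean and Trélat [11], by which singular trajectories of generic control-affine systems have minimal order and corank one. Those theorems allow perturbations that leave the class (1), and they do not count closed singular trajectories. Closed orbits of uncontrolled systems are counted by theorems of Kupka–Smale type; see [12] for perturbations of the potential. These do not apply here, because the equation of singular trajectories has a degenerate leading coefficient and need not define a flow.

For almost every system, in the sense of Sec. III, the contributions are the following.

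- The projected Riccati equation is solvable along all but countably many smooth non-retracing periodic motions. With friction in a passive direction, "non-retracing" can be omitted.
- Without such friction, every smooth time-reversible oscillation is asymptotically orbitally stabilizable by smooth static feedback. One actuator suffices, however many passive coordinates there are.

We also show that, for one input and each $k$, a nonempty open set of systems has a periodic motion that no $C^1$ feedback stabilizes.

The main step is a dimension count that remains valid where the equation of singular trajectories degenerates. It combines a symplectic bound on the number of smooth solutions through such a point with a theorem of Malgrange [13].

Section II relates controllability to an auxiliary Lagrangian system, whose solutions are studied in Sec. III. The main result, Theorem 1, is stated in Sec. IV, and Sec. V gives the example. The proofs are in the Appendix.

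## II. Singular fields and the transverse linearization

Let $\mathcal P=\ker B^{\mathsf T}$ be the space of passive directions, and let $a|_{\mathcal P}$ be the restriction of a covector $a$ to it. A *motion* is a $C^\infty$ curve with $E(q)|_{\mathcal P}=0$ and $(\dot q,\ddot q)\ne0$ everywhere. It determines its input $u_*$. A *periodic motion* is one whose state $x_*=(q,\dot q)$ is an embedding of $\mathbb R/T\mathbb Z$, as is necessary for a projection operator to exist. Motions differing by a time shift are identified.

A periodic motion is *retracing* if $(q(t),-\dot q(t))$ lies on its orbit for all $t$ in some interval. It is an *oscillation* if $q(-t)=q(t)$ after a time shift. The cart-pendulum motions of [1] are oscillations. The system has *passive friction* if $\zeta^{\mathsf T}F(q)\neq0$ for some $q$ and some $\zeta\in\mathcal P$. Otherwise $F\dot q$ can be absorbed into the input.

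Let $P$ be a smooth projection operator, so that $P(x_*(s))=s$, and let $DP_s$ be its Jacobian at $x_*(s)$. Put $x_\perp=x-x_*(P(x))$ and $u=u_*(P(x))+v$. The transverse linearization of [1] has the form

$$\delta\dot x_\perp=A_\perp\delta x_\perp+B_\perp v,\qquad DP_s\,\delta x_\perp=0. \tag{2}$$

With $\Omega=I-\dot x_*DP_s$, the projected Riccati equation is

$$\Omega^{\mathsf T}\big[\dot R+A_\perp^{\mathsf T}R+RA_\perp+Q+\kappa R-RB_\perp\Gamma^{-1}B_\perp^{\mathsf T}R\big]\Omega=0. \tag{3}$$

Write $M_\zeta$ for the derivative of $M$ in the direction $\zeta$. For $z=(q,\zeta)\in\mathcal Q\times\mathcal P$, consider the Lagrangian

$$\mathcal L=\dot\zeta^{\mathsf T}M\dot q+\tfrac12\dot q^{\mathsf T}M_\zeta\dot q-\zeta^{\mathsf T}(\nabla V+F\dot q)=\tfrac{d}{dt}(\zeta^{\mathsf T}M\dot q)-\zeta^{\mathsf T}E(q). \tag{4}$$

Let $J$ be the linearization of $E$ along $q$, and $J^*$ its formal adjoint. The Euler–Lagrange equations of (4) are

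$$E(q)|_{\mathcal P}=0,\qquad J^*\zeta=0. \tag{5}$$

They conserve the energy

$$H=\dot\zeta^{\mathsf T}M\dot q+\tfrac12\dot q^{\mathsf T}M_\zeta\dot q+\zeta^{\mathsf T}\nabla V.$$

A *singular field* along a motion is a $\mathcal P$-valued solution of $J^*\zeta=0$ with $H=0$. The next lemma is standard linear theory written in these terms.

**Lemma 1.** *Consider a periodic motion.*

1. *System (2) is controllable if and only if there is no nonzero singular field defined on all of $\mathbb R$.*
2. *In that case, (3) has a periodic positive semidefinite solution for all $Q\succ0$, $\Gamma\succ0$ and $\kappa\ge0$, for which $v=-\Gamma^{-1}B_\perp^{\mathsf T}Rx_\perp$ makes the orbit exponentially stable.*
3. *If a nonzero singular field satisfies $\zeta(t+T)=\mu\zeta(t)$ with $|\mu|<1$, then no $C^1$ static feedback makes the orbit stable.*

The proof is in Appendix A.

The Hessian of (4) in $\dot z$ is $M_\zeta$ bordered by the passive rows of $M$. The kernel of those rows is the range of $M^{-1}B$. Hence (5) can be solved for $\ddot z$ exactly where

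$$S(q,\zeta)=B^{\mathsf T}M^{-1}M_\zeta M^{-1}B \tag{6}$$

is nonsingular. Up to sign, $S$ is the generalized Legendre–Clebsch form. We also use

$$p=(M\dot q)|_{\mathcal P},\qquad b=(2M\ddot q+2C\dot q+F\dot q)|_{\mathcal P}.$$

Along a motion, $H=0$ is equivalent to the following equation, which does not contain $V$:

$$h(\zeta):=\zeta^{\mathsf T}E-H=\zeta\cdot b-\tfrac{d}{dt}(\zeta\cdot p)=0. \tag{7}$$

## III. Singular fields of almost every system

Fix $B$ and $F$. A *random potential* is a series $V_0+\sum_{j\ge1}\omega_jV_j$ whose coefficients are independent and uniform on $[-1,1]$. We require that:

- the terms are analytic, and $\sum|V_j|$ converges locally uniformly on a complex neighbourhood of $\mathcal Q$;
- $V_1,V_2,\dots$ span a dense subspace of $C^\infty(\mathcal Q)$, for uniform convergence of all derivatives on compact sets.

Products of ordinary and trigonometric monomials with rapidly decreasing weights will do. The weights may be arbitrarily small.

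A *random inertia matrix* is defined in the same way, with symmetric matrix values. It must be positive definite for all values of its coefficients, and these are independent of the coefficients of $V$.

"Almost every system" means with probability one, in either of the following settings.

**(I)** We have $k\ge2$, the potential is random, and $M$ is fixed with $\det S\not\equiv0$ on $\mathcal Q\times\mathcal P$.

**(II)** We have $k\ge1$, and both $V$ and $M$ are random.

**Remark 1.** For one input, the condition in (I) says that $B^{\mathsf T}M^{-1}B$ varies in some passive direction. This holds for a planar pendulum with any number of links on a cart. In (II), $\det S\not\equiv0$ almost surely, because the 1-jet of $M$ at a point has an absolutely continuous distribution.

A function is *flat* at a point if its Taylor series there is zero.

**Proposition 1.** *For almost every system, the following holds for every motion, on any interval, that carries a nonzero singular field $\zeta$.*

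1. *Neither $B^{\mathsf T}\dot q$ nor $\det S(q,\zeta)$ is flat at any time. The same is true of $p\wedge b$ if $k\ge2$, and of $(F\dot q)|_{\mathcal P}$ if there is passive friction.*
2. *Every singular field along the motion is a constant multiple of $\zeta$.*
3. *If two such motions pass through one configuration with nonzero velocities $v_1\ne\pm v_2$, their paths do not have contact of infinite order there.*

The proof is in Appendix B. Note that $\det S$ may still vanish at isolated times. The following global statement allows for this.

**Proposition 2.** *For almost every system:*

1. *At most countably many non-retracing periodic motions carry a nonzero singular field on $\mathbb R$.*
2. *If $F=0$, no oscillation carries a nonzero singular field that is even about both turning times $0$ and $T/2$.*

The proof is in Appendix C.

## IV. Stabilization of the transverse dynamics

Proposition 2 leaves open the oscillations whose singular field is odd about a turning time. Their transverse linearization has an uncontrollable multiplier $\pm1$. However, $S$ is then odd as well, and its change of sign lets the input act on the uncontrollable mode in both directions.

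**Lemma 2.** *Suppose that the singular fields on $\mathbb R$ of a periodic motion are the multiples of one field $\zeta\neq0$, with $\zeta(t+T)=\pm\zeta(t)$. Suppose that, for some $e\in\mathbb R^m$, the function $e^{\mathsf T}S(q,\zeta)e$ takes both signs in an open interval of length $T$. Then a $C^\infty$ static feedback makes the orbit locally asymptotically stable.*

The proof is in Appendix D. We can now state the main result.

**Theorem 1.** *In each of the settings (I) and (II), almost every system (1) has the following properties.*

1. *For all but countably many non-retracing periodic motions, (2) is controllable. For these motions, (3) has a periodic positive semidefinite solution for every smooth projection operator and all $Q\succ0$, $\Gamma\succ0$, $\kappa\ge0$, and the resulting feedback makes the orbit locally exponentially stable.*
2. *If there is passive friction, part 1 holds without the word "non-retracing".*
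3. *If there is no passive friction, the orbit of every oscillation can be made locally asymptotically stable by a $C^\infty$ static feedback.*

*In particular, whatever $F$ is, all but countably many analytic periodic motions are locally asymptotically orbitally stabilizable by $C^\infty$ static feedback.*

The proof is in Appendix E.

**Remark 2.** The null set of systems is chosen before the motion, so the theorem covers motions planned with full knowledge of the model. Near a motion with controllable (2), the periodic motions form an infinite-dimensional family, by the implicit function theorem.

## V. Example: an exception that persists

Let $q=(\varphi,\theta)\in(\mathbb R/2\pi\mathbb Z)\times\mathbb R$, $B=(1,0)^{\mathsf T}$, $F=0$, and

$$M=\begin{bmatrix}3+\sin\theta&1\\1&1\end{bmatrix},\qquad V=\tfrac12(\theta-\theta^2).$$

For $\zeta=(0,\eta)$, the Lagrangian (4) is

$$\dot\eta(\dot\varphi+\dot\theta)+\tfrac12\eta\dot\varphi^2\cos\theta-\eta(\tfrac12-\theta).$$

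Put $r=\dot\eta/\eta$ and $c=r+\dot\varphi\cos\theta$. Equations (5) give

$$\dot c=-rc,\qquad \dot r=1-r^2-\tfrac12\dot\varphi^2\sin\theta,$$

and $H=0$ becomes

$$r(\dot\varphi+\dot\theta)+\tfrac12\dot\varphi^2\cos\theta+\tfrac12-\theta=0.$$

The rotation $\varphi=t$, $\theta=0$ is a periodic motion, and $\eta=e^{-t}$ is a singular field along which $S\neq0$. Near this solution, (5) therefore defines a flow on the four-dimensional manifold $\{H=0\}$ modulo scaling of $\eta$. The rotation is a closed orbit of this flow, with normal variational equations

$$\delta\dot c=\delta c,\qquad \delta\dot\theta=\delta r-\delta\theta,\qquad \delta\dot r=2\delta r-\tfrac12\delta\theta.$$

The exponents are $1$ and $(1\pm\sqrt7)/2$. The closed orbit is thus hyperbolic and survives every $C^3$-small change of $(M,F,V)$, with $\mu$ close to $e^{-2\pi}$. By Lemma 1, each nearby system has a non-retracing periodic motion that no $C^1$ static feedback stabilizes.

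For larger $k$, append passive coordinates $\theta_j$ with unit inertia and potential $-9\theta_j^2/2$. Each adds the exponents $\pm3$ and $1\pm3$, so the conclusion is unchanged. Hence "all but countably many" cannot be replaced by "all" in Theorem 1.

## VI. Concluding remarks and future work

For almost every analytic system, the hypothesis of the controller design in [1] fails along at most countably many non-retracing periodic motions. For frictionless oscillations, such a failure never prevents smooth asymptotic orbital stabilization.

The theorem does not decide whether one prescribed system belongs to the null set. It does not cover frictionless motions that retrace only part of their orbit; these are necessarily non-analytic. The convergence obtained from Lemma 2 is not exponential. It also remains open whether perturbing the potential alone suffices when $k=1$ or $\det S\equiv0$.

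## Appendix A. Proof of Lemma 1

Varying $q$ in (4) gives, for arbitrary $\mathbb R^n$-valued $\xi$ and $\zeta$,

$$\zeta^{\mathsf T}J\xi-\xi^{\mathsf T}J^*\zeta=\tfrac{d}{dt}\lambda(\xi,\dot\xi), \tag{8}$$

where

$$\lambda(\xi,\dot\xi)=\zeta^{\mathsf T}M\dot\xi+\zeta^{\mathsf T}M_\xi\dot q-\xi^{\mathsf T}(M\dot\zeta+M_\zeta\dot q-F^{\mathsf T}\zeta).$$

Write the ordinary linearization $J\xi=B\delta u$ as $\delta\dot x=A\delta x+g\delta u$. By (8), the map $\zeta\mapsto\lambda$ is a bijection from the solutions of $J^*\zeta=0$ to those of $\dot\lambda=-\lambda A$. Moreover, $\lambda g=\zeta^{\mathsf T}B$ and $\lambda\dot x_*=\zeta^{\mathsf T}E-H$. Singular fields therefore correspond to adjoint solutions with $\lambda g=0$ and $\lambda\dot x_*=0$.

Modulo $\dot x_*$, the right side of (2) equals $A\delta x_\perp+gv$. An adjoint solution of (2) annihilating its inputs can thus be represented by a covector $\lambda$ such that $\lambda\dot x_*=0$, $\lambda g=0$, and $\dot\lambda+\lambda A$ vanishes on $\ker DP_s$. Since $\ddot x_*=A\dot x_*+g\dot u_*$, the covector $\dot\lambda+\lambda A$ vanishes on $\dot x_*$ too. Hence the reachable subspace of (2) on an interval is the annihilator of the singular fields on that interval.

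The spaces of singular fields on $[t-NT,t]$ decrease with $N$ and stabilize. Translation by one period maps their limit injectively, hence bijectively, to itself. The limit therefore consists of the singular fields on $\mathbb R$. This proves part 1.

For part 2, choose a periodic frame $U$ of the orientable bundle $\ker DP_s$, and its left inverse $U^\dagger$ with $U^\dagger\dot x_*=0$. The pair $\big(U^\dagger(A_\perp U-\dot U),\,U^\dagger B_\perp\big)$ is controllable, and remains so when $\kappa I/2$ is added to its first member. The Riccati equation of the shifted pair, with weights $U^{\mathsf T}QU$ and $\Gamma$, has a periodic positive definite stabilizing solution $\tilde R$ [17]. Since $\dot U^\dagger U=-U^\dagger\dot U$, the matrix $R=U^{\dagger\mathsf T}\tilde RU^\dagger$ solves (3). The feedback stabilizes (2), and hence the orbit [3].

For part 3, $\lambda g=0$ shows that $\lambda$ solves the adjoint variational equation under every $C^1$ feedback that generates the motion. Thus $1/\mu$ is a closed-loop multiplier, and it lies outside the unit disc. ∎

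## Appendix B. Proof of Proposition 1

As in [10], [11], we show that each unwanted behaviour is overdetermined. In this appendix, $\equiv$ and $\not\equiv$ refer to Taylor series at the time in question. We have $\dot q\not\equiv0$. Also $\zeta\not\equiv0$, since $J^*\zeta=0$ is a regular linear equation.

### Reduction to finite jets

Each case below consists of finitely many analytic differential equations and finitely many conditions "$\not\equiv0$". Allowing for choices of indices and minors, there are countably many cases.

Fix $N$. The equations and their first $N$ derivatives are analytic equations on a finite-dimensional jet space. The Taylor series of the prolonged solution is a formal curve satisfying them. Artin's theorem [14] states that a formal solution of analytic equations can be approximated to any finite order by a convergent solution. A sufficiently good approximation preserves the conditions "$\not\equiv0$". A suitable point on it is then a real jet that satisfies the equations to order $N$, and at which all the required quantities are nonzero. It suffices to exclude such jets for one $N$.

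### A counting rule

At such a jet we may assume $\dot q^1\ne0$ and use $s=q^1$ as the independent variable. Write $q=c(s)$ and $\dot s=\rho(s)$. Then $(c,\rho,\zeta)$ consists of $n+k$ unknown functions.

Use coordinates $s$ and $y=(q^j-c^j(s))_{j\ge2}$ near the path, and decompose $\zeta=\zeta^1c'+(0,\zeta_y)$. The Taylor coefficients of $\nabla V(c(s))$ and of $\partial_y^2V(s,0)$ are independent coordinates on the jets of $V$. We call these functions *free*. In setting (II), $\partial_yM(s,0)$ and $\partial_y^2M(s,0)$ are free too. Whenever their freedom is not used, we condition on $M$, with $\det S\not\equiv 0$.

Arrange the equations in successive groups. A group is *solved for* certain unknown or free functions if they do not occur in earlier groups, and the Jacobian of the group with respect to their highest derivatives has full row rank.

*If a case has $e$ unknown functions and more than $e$ equations arranged in this way, it almost surely does not occur.*

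Indeed, the equations and their first $N$ derivatives have a block triangular Jacobian of full row rank. They define a submanifold of codimension at least $(e+1)(N+1)$. The jets of the unknowns form a space of dimension $eN+O(1)$, which is smaller for large $N$.

By density, over any compact set of configurations, finitely many random coefficients, say $d$, generate all jets of the data of the required order. With the other coefficients fixed, the solutions lie in a manifold of dimension less than $d$. Its projection to the $d$ coefficients is null. The bad event is a projection of a $\sigma$-compact set, so it is measurable and Fubini's theorem applies. If a case prescribes the form of an unknown, only the remaining functions are counted; this affects the bound only through the $O(1)$ term.

When $\zeta_y\neq0$, two groups are always available to end the list:

- the $k$ equations $E|_{\mathcal P}=0$, solved for $\nabla V\circ c$;
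- components $2,\dots,n$ of $J^*\zeta=0$, solved for $\partial_y^2V$, which enters through $(\partial_y^2V)\zeta_y$.

We call these $n+k-1$ equations the *final equations*.

### The cases

In each case we assume that the preceding ones have been excluded.

*1) $\zeta\wedge\dot q\equiv0$.* Then $\zeta=\phi\dot q$ and $\dot q\in\mathcal P$, which leaves $k+1$ unknown functions. Solve (7) for $\phi$; the coefficient of $\dot\phi$ is $-\dot q^{\mathsf T}M\dot q$. Then solve all $n$ equations $J^*\zeta=0$ for $\nabla V\circ c$, which enters through $\phi\rho(\nabla V\circ c)'$. This gives $n+1>k+1$ equations.

*2) $p\equiv0$.* These $k$ equations can be solved for $c$, because the surjection $v\mapsto(Mv)|_{\mathcal P}$ vanishes on $c'$. With the final equations there are $n+2k-1$ equations, which suffices if $k\ge2$. If $k=1$, we are in setting (II). We then insert (7), solved for $\partial_yM$, which enters through $-\dot q^{\mathsf T}M_\zeta\dot q$.

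From now on $p\not\equiv0$, so (7) can be solved for $\zeta$.

*3) An additional equation on the motion.* Any equation in $(c,\rho)$ that can be solved for $c$ is excluded, by appending (7) and the final equations. A nonzero covector annihilating $c'$ has a nonzero component with index at least two. This excludes each of the following.

- $B^{\mathsf T}\dot q\equiv0$. Use one column of $B$ as the covector.
- $p\wedge b\equiv0$, when $k\ge2$. In a basis of $\mathcal P$ with $p_1\not\equiv0$, put $\eta=p_1e_2-p_2e_1$. Then $\eta^{\mathsf T}Mc'=0$, and the equation $\eta\cdot b=0$ has leading term $2\rho^2\eta^{\mathsf T}Mc''$.
- $(F\dot q)|_{\mathcal P}\equiv0$, when there is passive friction. A fixed nonzero analytic covector field $a$ then satisfies $a(c)\cdot c'\equiv0$. If $a(c)\not\equiv0$, use this equation. Otherwise, some partial derivative $\psi$ of a component of $a$ satisfies $\psi(c)\equiv0$ and $\nabla\psi(c)\not\equiv0$, because a nonzero analytic function is nowhere flat. Use $\nabla\psi(c)\cdot c'=0$.

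In particular $\dot q\notin\mathcal P$ in the remaining cases, so $\zeta\mapsto\zeta_y$ is injective on $\mathcal P$.

*4) $\zeta\cdot p\equiv0$.* This forces $k\ge2$, and (7) gives $\zeta\cdot b\equiv0$. Since $p$ and $b$ are independent, these two equations can be solved for $\zeta$. With the final equations there are $n+k+1$.

*5) $\det S\equiv0$.* As in case 3, some partial derivative $\psi(q,\zeta)$ of $\det S$ vanishes along the formal curve, while its gradient does not. Differentiating $\psi(c,\zeta)\equiv0$ shows that a partial derivative other than that in $q^1$ is nonzero. Solve $\psi=0$ for $(c,\zeta)$. Then solve (7) for $\rho$; the coefficient of $\rho'$ is $\rho\,\zeta^{\mathsf T}Mc'$, which is nonzero by case 4. Again there are $n+k+1$ equations. This proves part 1.

*6) A second singular field $\zeta_2$.* If $\zeta_2=\phi\zeta$ for a Laurent series $\phi$, then (7) gives $\dot\phi\,\zeta\cdot p\equiv0$. So $\phi$ is constant, and uniqueness for $J^*$ gives $\zeta_2=\phi\zeta$ on the whole interval.

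Otherwise $\zeta$ and $\zeta_2$ are independent, and there are $n+2k$ unknown functions. After exchanging the two fields if necessary, $p$ and $(M\zeta)|_{\mathcal P}$ are independent. Solve $h(\zeta)=0$ for $\zeta$. Next solve

$$\tfrac{d}{dt}h(\zeta_2)=0,\qquad \zeta^{\mathsf T}J^*\zeta_2-\zeta_2^{\mathsf T}J^*\zeta=0$$

for $\zeta_2$. Neither equation contains $V$, and their leading terms are $-p\cdot\ddot\zeta_2$ and $\zeta^{\mathsf T}M\ddot\zeta_2$.

Append $E|_{\mathcal P}=0$. The map $X\mapsto(X\zeta_y,X\zeta_{2,y})$ on symmetric matrices has rank $2n-3$. So $2n-3$ components of the two adjoint equations can be solved for $\partial_y^2V$. The total is $2n+k>n+2k$. This proves part 2.

*7) Two passes along one formal path.* The unknowns $(c,\rho_1,\rho_2,\zeta_1,\zeta_2)$ comprise $n+2k+1$ functions, and $\rho_1^2\ne\rho_2^2$. The difference of the two passive equations of motion does not contain $V$. Its $k$ components can be solved for $(\rho_2,c)$, since its leading part is

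$$\big(-\rho_2\rho_2'Mc'+(\rho_1^2-\rho_2^2)Mc''\big)\big|_{\mathcal P}.$$

Solve the two equations (7) for $\zeta_1$ and $\zeta_2$, and append the final equations of the first pass. This gives $n+2k+1$ equations. There are three possibilities.

- If $\zeta_1$ and $\zeta_2$ are independent, then $n\ge3$. As in case 6, the second adjoint equation supplies $n-2$ more equations.
- If $\zeta_2=\phi\zeta_1$ and $k\ge2$, there are $k-1$ fewer unknowns. By case 4, the second equation (7) can still be solved, now for $\phi$.
- If $k=1$, we are in setting (II). Second normal derivatives of the data enter the adjoint equations through $\big(\partial_y^2V-\tfrac12\rho_i^2\,c'^{\mathsf T}(\partial_y^2M)c'\big)\zeta_{i,y}$, for $i=1,2$. These two symmetric matrices can be prescribed independently, which gives $n-1$ more equations.

Each possibility is overdetermined. This proves part 3. ∎

## Appendix C. Proof of Proposition 2

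We consider systems satisfying Proposition 1, and put $\nu=n+k$.

### Step 1. Two boundary value problems

By uniqueness, a nonzero singular field on $\mathbb R$ satisfies $\zeta(t+T)=\mu\zeta(t)$ for a real $\mu\ne0$. Write

$$q(t)=\tilde q(t/T),\qquad \zeta(t)=e^{\sigma t}\tilde\zeta(t/T),$$

where $\tilde q$ has period one and $\tilde\zeta$ is periodic or antiperiodic.

In the *periodic problem*, the unknown is $Y=(\tilde q,\tilde\zeta,T,\sigma)$. The equations are (5), with $e^{\sigma t}$ divided out, the condition $H(0)=0$, and two normalizations

$$q^i(0)=r_0\in\mathbb Q,\qquad \zeta^j(0)=1. \tag{9}$$

After shifting time and scaling $\zeta$, every motion under consideration satisfies (9) with $\dot q^i(0)\ne0$. There are countably many choices of $i$, $j$, $r_0$, the sign of $\mu$ and the homotopy class of $\tilde q$. We fix one.

In the *even problem*, $F=0$ and the unknown is $Y=(\tilde q,\tilde\zeta,T)$, with both functions even and of period one. The equations are (5) and $H(0)=0$, without normalization.

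Write either problem as $\mathcal G(Y,\omega)=0$, where $\omega$ lists all the random coefficients. We use Fréchet spaces of $C^\infty$ functions, with the $C^l$ norms $\|\cdot\|_l$, which also include the scalar components. A *perturbation* $W$ is a smooth variation of $V$ in setting (I), or of $(M,V)$ in setting (II).

Call a solution *admissible* if:

- **(a)** the derivative $\mathcal A=D_Y\mathcal G$ has closed range and finite-dimensional kernel;
- **(b)** for some finite-dimensional space $\mathcal W$ of perturbations, the solutions $(\delta Y,W)$, $W\in\mathcal W$, of the linearized problem form a space of dimension at most $\dim\mathcal W$.

### Step 2. Almost surely, there are only countably many admissible solutions

Condition (b) says that the image of $\mathcal W$ in the cokernel of $\mathcal A$ has dimension at least $\dim\ker\mathcal A$. This cokernel is Hausdorff by (a). By density, the first $d$ terms of the random series have the same property for some $d$. Hence the derivative $D_d\mathcal G$ in $(Y,\omega_1,\dots,\omega_d)$ has closed range and a kernel of dimension at most $d$.

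Choose a linear map $\pi$ to $\mathbb R^d$ that is injective on this kernel. It can be built from scalar components and evaluations at rational times, so it belongs to a fixed countable family. The open mapping theorem gives integers $K$ and $l$ such that

$$\|\delta\|_0\le K\big(\|D_d\mathcal G\,\delta\|_l+|\pi\delta|\big)\quad\text{for all }\delta. \tag{10}$$

For fixed $(d,\pi,K,l)$, let $Z$ be the set of all solutions $(Y,\omega)$ at which (10) holds. It is closed. Countably many such sets cover the admissible solutions.

Fix $\omega_j$ for $j>d$, and let $\delta$ be the difference of two nearby points of this slice of $Z$. Since $\mathcal G$ is a smooth differential operator of order two, Taylor's formula and the Landau–Kolmogorov inequality give

$$\|D_d\mathcal G\,\delta\|_l\le K_1\|\delta\|_{l+2}^2\le K_2\|\delta\|_0\|\delta\|_{2l+4},$$

with locally uniform constants. When $\|\delta\|_{2l+4}$ is small, (10) yields

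$$\|\delta\|_0\le2K|\pi\delta|.$$

This way of absorbing a loss of derivatives is familiar from inverse problems [15].

By separability, the slice is thus a countable union of pieces on which $\pi$ is injective and $(\omega_1,\dots,\omega_d)$ is a Lipschitz function of $\pi\in\mathbb R^d$. By the area formula [19, 3.2.3], almost every fibre of a Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ is countable.

The set of $\omega$ over which the Borel set $Z$ has an uncountable fibre is a Suslin set, by the Mazurkiewicz–Sierpiński theorem, and is therefore measurable [18]. Its slices are null, so it is null by Fubini's theorem. This proves the claim.

It remains to show that the solutions in Proposition 2 are admissible.

### Step 3. Closed range

Let $L$ be the linearization of (5) along $z=(q,\zeta)$, acting on variations $w=(\xi,\eta)$. Its leading matrix is singular only where $\det S=0$. By Proposition 1, this happens finitely often in a period, and to finite order.

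Choose a subdivision $0=t_0<\dots<t_r$ containing these times. Take $t_r=T$ in the periodic problem and $t_r=T/2$ in the even problem. We call the open intervals of the subdivision *arcs*. On each arc, $Lw=0$ has a solution space of dimension $2\nu$. The kernel of $\mathcal A$ is therefore finite-dimensional.

We use Malgrange's theorem [13, Thm. 7.1]: *if $\Phi$ is $C^\infty$ near $(0,X_0)$ and $j$ is a positive integer, every formal power series solution of $t^j\dot X=\Phi(t,X)$ with $X(0)=X_0$ is the Taylor series of a $C^\infty$ solution near $0$.* Multiplying by the adjugate of the leading matrix puts $Lw=f$ in this form near each $t_i$.

Consider $L$ on smooth functions with the periodicity of $\dot z$. Let $\mathcal Y_0$ be the space of right sides that are formally solvable at every $t_i$. Formal solvability is a linear system in which each equation contains finitely many unknown coefficients. Such a system is solvable exactly when its right sides satisfy all finite linear relations among its left sides. Hence $\mathcal Y_0$ is closed.

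For $f\in\mathcal Y_0$, there are smooth solutions near each $t_i$, and they extend over the adjacent arcs. The obstruction to choosing them so that they agree is a linear function of $f$ with values in a finite-dimensional space. So the range of $L$ has finite codimension in the Fréchet space $\mathcal Y_0$, and it is closed by the open mapping theorem.

In the even problem, $L$ commutes with reflection, so its restriction to even functions also has closed range. Adding finitely many scalar unknowns and equations preserves this property. Thus (a) holds.

### Step 4. Smooth solutions through a degenerate point

Let $\delta\Theta(w)$ be the variation of the momentum $\Theta=\partial\mathcal L/\partial\dot z$, and put

$$[w_1,w_2]=w_1\cdot\delta\Theta(w_2)-w_2\cdot\delta\Theta(w_1).$$

Then

$$\tfrac{d}{dt}[w_1,w_2]=w_1\cdot Lw_2-w_2\cdot Lw_1,\qquad \delta H(w)=[\dot z,w]. \tag{11}$$

On each arc, the bracket is a symplectic form on the solutions of $Lw=0$. Let $\mathcal H_i$ be the space of solutions on the $i$-th arc with $[\dot z,w]=0$. It has dimension $2\nu-1$.

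*The germs at $t_i$ of smooth solutions with $[\dot z,w]=0$ form a space of dimension at most $2\nu-1$.*

To see this, restrict them to the two adjacent arcs. This embeds them in a space of dimension $4\nu$, which is symplectic for the difference of the two brackets. By (11), the image is isotropic. It remains isotropic after we adjoin the pair that equals $0$ on the left and $\dot z$ on the right. That pair is not in the image, because $\dot z$ is not flat. An isotropic subspace has dimension at most $2\nu$, which gives the bound.

*In the even problem, the even germs with $[\dot z,w]=0$ at either turning time form a space of dimension at most $\nu-1$.*

Indeed, $\Theta$ is linear in $\dot z$ when $F=0$. At a turning time $\dot z=0$, so $\delta\Theta(w)=0$ there for even $w$. The restrictions of these germs to one side are therefore isotropic in a space of dimension $2\nu$. We can again adjoin $\dot z$, which is odd and not flat.

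### Step 5. Perturbations supported on one arc

We first show that each arc has a dense set of *simple* times, meaning times whose configuration is visited only once in $[0,t_r]$.

There are finitely many rest times, and only countably many times at which their configurations are visited. Discard these. In the periodic problem, also discard the times for which $(q,-\dot q)$ lies on the orbit. They form a closed set with empty interior, because the motion is non-retracing.

Suppose that a remaining time $t$ has $q(t)=q(t')$ with $t'\ne t$. Since the orbit is embedded, $\dot q(t')\ne\dot q(t)$. Also $\dot q(t')\ne-\dot q(t)$; in the even problem, equality would force $t'=-t$ modulo $T$. By part 3 of Proposition 1, such pairs $(t,t')$ are isolated. They are therefore countable, and simple times are dense.

Choose a simple time in the $i$-th arc at which $\zeta\ne0$, $\dot q\notin\mathcal P$ and, if $k\ge2$, $p\wedge b\ne0$. Consider perturbations $W$ supported in a small neighbourhood of its configuration. They change the linearized equation into $Lw=f_W$, where $f_W$ is supported inside this arc.

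The solution that vanishes before the support of $f_W$ coincides afterwards with a homogeneous solution $j(W)$. By (11), for every homogeneous solution $w$ on the arc,

$$[w,j(W)]=\int w\cdot f_W\,dt=\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\int\mathcal L_W(z+\varepsilon w)\,dt, \tag{12}$$

where $\mathcal L_W$ is the variation of (4) caused by $W$. This vanishes for $w=\dot z$, so $j(W)\in\mathcal H_i$.

*The vectors $j(W)$ span $\mathcal H_i$.* It suffices to show that a solution $w=(\xi,\eta)$ for which (12) always vanishes is a multiple of $\dot z$. Use the coordinates $(s,y)$ of Appendix B, and bump functions $\chi(s)$. Variations of the potential give

$$\int\big(\eta^{\mathsf T}\nabla\delta V+\zeta^{\mathsf T}(\nabla^2\delta V)\xi\big)\,dt=0.$$

Taking $\delta V=\chi(s)y^{\mathsf T}Xy$ near the path, with $X$ any symmetric matrix, gives $\xi_y=0$. Thus $\xi=\phi\dot q$ near the chosen time. Integration by parts now gives

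$$\int\big(\eta-\tfrac{d}{dt}(\phi\zeta)\big)^{\mathsf T}\nabla\delta V\,dt=0.$$

Taking $\delta V=\chi(s)\,a\cdot y$ shows that $\eta-\frac{d}{dt}(\phi\zeta)$ is parallel to $\dot q$. It also lies in $\mathcal P$, so it is zero. It remains to prove that $\dot\phi=0$.

If $k\ge2$, the linearized passive equation reads

$$J(\phi\dot q)|_{\mathcal P}=\ddot\phi\,p+\dot\phi\,b=0,$$

and $p\wedge b\ne0$ gives $\dot\phi=0$.

If $k=1$, we are in setting (II) and take $\delta M=\chi(s)(a\cdot y)I$. The variation $w$ is tangent to the family

$$\big(q(t+\varepsilon\phi),\ (1+\varepsilon\dot\phi)\,\zeta(t+\varepsilon\phi)\big).$$

Since $\delta M$ vanishes on the path, a change of the time variable shows that (12) equals $\int\dot\phi\,\chi\,(a\cdot\zeta_y)|\dot q|^2dt$. Again $\dot\phi=0$.

Hence $w=\phi\dot z$ near the chosen time, and so on the whole arc.

We can therefore choose a finite-dimensional space $\mathcal W$ of perturbations, vanishing near every $q(t_i)$, whose jumps $j(W)$ span $\bigoplus_i\mathcal H_i$.

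### Step 6. The count

For $W\in\mathcal W$, a solution of the linearized problem has, at each $t_i$, a germ satisfying $Lw=0$ and $[\dot z,w]=0$. The solution is determined by these germs, the scalar unknowns and $W$. They are subject to one matching equation with values in $\mathcal H_i$ for each arc. By Step 5, these $r(2\nu-1)$ scalar equations are independent.

*Periodic problem.* Put $D=\operatorname{diag}(I,\mu I)$. The variations of $T$ and $\sigma$ correspond to two scalars $a_1,a_2$ such that

$$w(t+T)=D\big(w+a_1\dot z+a_2(0,\zeta)\big)(t).$$

Both $\dot z$ and $(0,\zeta)$ solve $Lw=0$ with $\delta H=0$. The germ at $T$ is thus determined by $a_1$, $a_2$ and the germ at $0$. Without (9), the solution space has dimension at most

$$r(2\nu-1)+2+\dim\mathcal W-r(2\nu-1)=\dim\mathcal W+2.$$

The two linearized conditions (9) are independent on the solutions $\dot z$ and $(0,\zeta)$. They lower the dimension by two, which gives (b). Part 1 now follows from Step 2.

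*Even problem.* The germ at $0$ is even. The germ at $T/2$ is even up to a multiple of $\dot z$, which corresponds to the variation of $T$. By Step 4, the dimension is at most

$$2(\nu-1)+(r-1)(2\nu-1)+1+\dim\mathcal W-r(2\nu-1)=\dim\mathcal W.$$

So every oscillation with a nonzero even singular field gives an admissible solution. Scaling the field gives uncountably many admissible solutions. By Step 2, almost surely there is no such oscillation. This proves part 2. ∎

## Appendix D. Proof of Lemma 2

We shape the dynamics on a centre manifold, as Aeyels [16] did for equilibria. Let the interval be $(0,T)$, let $\mu=\pm1$ be the multiplier of $\zeta$, and let $\lambda$ be the covector in (8).

*Linear feedback.* By Appendix A, the restriction of (2) to the invariant subbundle $\ker\lambda$ is controllable. A periodic linear-quadratic regulator stabilizes this restriction. Extending its gain to $\ker DP_s$ gives a smooth feedback $u_0(x)$ that generates the motion.

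On a transverse section at $x_*(0)$, choose linear coordinates $(y,\vartheta)$, with $\vartheta=\lambda(0)(x-x_*(0))$, such that the return map has linear part $(A_0y,\mu\vartheta)$. The spectrum of $A_0$ lies in the open unit disc.

*Second variation.* Apply $u=u_0(x)+\beta(t)$, where $t$ is the time since leaving the section and $\beta\in C_c^\infty((0,T),\mathbb R^m)$. Denote the return map by $\Pi(y,\vartheta,\beta)$. Call $\beta$ *closed* if $D_\beta\Pi(0)\beta=0$. Let $\mathcal B(\beta)$ be the $\vartheta$-component of $D_\beta^2\Pi(0)(\beta,\beta)$. We claim that $\mathcal B$ takes both signs on closed inputs.

Let $\xi$ and $\xi_2$ be the first and second variations of $q$ caused by $\beta$. Since $\zeta^{\mathsf T}B=0$,

$$\zeta^{\mathsf T}\big(J\xi_2+D^2E(\xi,\xi)\big)=0.$$

Integrate this identity using (8) and (4). The correction due to the return time is quadratic in $(\xi,\dot\xi)(T)$, because $\lambda\dot x_*=0$. We obtain

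$$\mu\mathcal B(\beta)=\int_0^T\dot\xi^{\mathsf T}M_\zeta\dot\xi\,dt+O\big(\|\xi\|_0\|\xi\|_1+|\dot\xi(T)|^2\big). \tag{13}$$

Take $\beta=\frac{d}{dt}(\chi\sin Nt)\,e$, with $\chi\in C_c^\infty(0,T)$. Integration by parts in the variational equation gives

$$\xi=O(1/N),\qquad \dot\xi=\chi\sin(Nt)M^{-1}Be+O(1/N).$$

In particular, $D_\beta\Pi(0)\beta=O(1/N)$. A fixed right inverse of $D_\beta\Pi(0)$ on its range supplies a correction of size $O(1/N)$ that makes $\beta$ closed. For the corrected inputs, (13) tends to $\frac12\int\chi^2e^{\mathsf T}Se\,dt$. This limit can have either sign, which proves the claim.

*Reduced dynamics.* Choose closed inputs $\beta_1,\beta_2$ on which $\mathcal B$ has opposite signs. For $a,a'\in\mathbb R^2$, apply

$$\beta=\sum_{i=1}^2(a_i\vartheta+a_i'\vartheta^2)\beta_i, \tag{14}$$

where $\vartheta$ is evaluated at the start of the lap. The linear part of the return map is unchanged, and its quadratic part does not depend on $a'$. On a centre manifold $y=O(\vartheta^2)$, the map is therefore

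$$\vartheta\mapsto\mu\vartheta+\alpha(a)\vartheta^2+\big(\gamma(a)+\nabla\alpha(a)\cdot a'\big)\vartheta^3+O(\vartheta^4).$$

Here $\alpha$ is a quadratic polynomial with indefinite leading part $\frac12\mathcal B(a_1\beta_1+a_2\beta_2)$. It has infinitely many zeros and one critical point. Choose $a$ with $\alpha(a)=0$ and $\nabla\alpha(a)\ne0$. Then choose $a'$ so that the cubic coefficient is $-\mu$.

The reduced map becomes $\mu(\vartheta-\vartheta^3)+O(\vartheta^4)$, whose origin is asymptotically stable. By the reduction principle [20], so is the origin of the return map.

*Static realization.* Consider the map that sends $(t,y,\vartheta)$ to the state at time $t$ under (14). Along the orbit, its derivative differs from the invertible derivative for $u_0$ alone by $\delta\vartheta$ times a vector in $\ker\lambda(t)$. Applying $\lambda(t)$ to either derivative returns $\delta\vartheta$. The new derivative is therefore invertible too.

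Since the orbit is embedded, $(t,y,\vartheta)$ are smooth coordinates near any compact subarc of $(0,T)$. In these coordinates (14) is a smooth function of the state. It vanishes on the orbit and outside the time supports of the $\beta_i$. Extend it by zero to a thin tubular neighbourhood and add it to $u_0$. The resulting smooth static feedback has the return map constructed above. ∎

## Appendix E. Proof of Theorem 1

Part 1 follows from Proposition 2 and Lemma 1.

Suppose that a motion is retracing. On some interval, $(q(t),-\dot q(t))=x_*(\tau(t))$ for a smooth function $\tau$. Differentiating the first component gives $\dot\tau=-1$. Hence, on that interval,

$$q(\tau_0-t)=q(t). \tag{15}$$

Subtracting the equations of motion at $t$ and at $\tau_0-t$ gives $(F\dot q)|_{\mathcal P}=0$ there. If there is passive friction, Proposition 1 shows that the motion has no nonzero singular field. Lemma 1 then gives part 2.

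For part 3, absorb the friction into the input, so that $F=0$. If an oscillation has no nonzero singular field on $\mathbb R$, apply Lemma 1. Otherwise the field is unique up to scale. Its reflection about either turning time is again a singular field, so it is even or odd about each. In particular, $\zeta(t+T)=\pm\zeta(t)$.

By Proposition 2, the field is odd about at least one turning time. The symmetric matrix $S(q,\zeta)$ is then odd about that time, and it is not flat there by Proposition 1. Hence some function $e^{\mathsf T}Se$ takes both signs in the period centred at that time, and Lemma 2 applies.

Finally, for an analytic retracing motion, (15) holds for all $t$, so the motion is an oscillation. The last assertion therefore follows from parts 1–3. ∎

## References

[1] C. F. Sætre, A. Shiriaev, S. Pchelkin and A. Chemori, "Excessive transverse coordinates for orbital stabilization of (underactuated) mechanical systems," *European Control Conference*, 2020; arXiv:1910.00537.

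[2] C. F. Sætre and A. Shiriaev, "On excessive transverse coordinates for orbital stabilization of periodic motions," arXiv:1911.06232.

[3] J. Hauser and C. C. Chung, "Converse Lyapunov functions for exponentially stable periodic orbits," *Systems Control Lett.*, vol. 23, 1994.

[4] A. Shiriaev, J. W. Perram and C. Canudas-de-Wit, "Constructive tool for orbital stabilization of underactuated nonlinear systems: Virtual constraints approach," *IEEE Trans. Automat. Control*, vol. 50, 2005.

[5] A. Shiriaev, L. Freidovich and S. Gusev, "Transverse linearization for controlled mechanical systems with several passive degrees of freedom," *IEEE Trans. Automat. Control*, vol. 55, 2010.

[6] A. Mohammadi, M. Maggiore and L. Consolini, "Dynamic virtual holonomic constraints for stabilization of closed orbits in underactuated mechanical systems," *Automatica*, vol. 94, 2018.

[7] M. Grochowski, "A necessary and sufficient condition for local controllability around closed orbits," arXiv:1312.4181.

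[8] V. N. Tkhai, "Stabilization of oscillations of a controlled reversible mechanical system," *Avtomat. i Telemekh.*, no. 9, pp. 94–108, 2022.

[9] A. Angelchev-Shiryaev, P. E. Aleshin, A. S. Shiriaev, P. A. Shamanaev and L. B. Freidovich, "On orbital stabilization of a circular motion primitive for a dynamic extension of the Dubins car model," arXiv:2606.07449.

[10] B. Bonnard and I. Kupka, "Generic properties of singular trajectories," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 14, 1997.

[11] Y. Chitour, F. Jean and E. Trélat, "Singular trajectories of control-affine systems," *SIAM J. Control Optim.*, vol. 47, 2008.

[12] L. Rifford and R. Ruggiero, "Generic properties of closed orbits of Hamiltonian flows from Mañé's viewpoint," *Int. Math. Res. Not.*, 2012.

[13] B. Malgrange, "Sur les points singuliers des équations différentielles," *Enseign. Math.*, vol. 20, pp. 147–176, 1974.

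[14] M. Artin, "On the solutions of analytic equations," *Invent. Math.*, vol. 5, pp. 277–291, 1968.

[15] P. Stefanov and G. Uhlmann, "Linearizing non-linear inverse problems and an application to inverse backscattering," *J. Funct. Anal.*, vol. 256, 2009.

[16] D. Aeyels, "Stabilization of a class of nonlinear systems by a smooth feedback control," *Systems Control Lett.*, vol. 5, 1985.

[17] S. Bittanti, P. Colaneri and G. De Nicolao, "The periodic Riccati equation," in *The Riccati Equation*, Springer, 1991.

[18] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995, Sec. 29.

[19] H. Federer, *Geometric Measure Theory*, Springer, 1969.

[20] J. Carr, *Applications of Centre Manifold Theory*, Springer, 1981.
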